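# The Approximate Embedding Dimension of Discrete Losses: Characterization and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

One obtains a consistent surrogate for a discrete loss by placing its reports in $\mathbb{R}^d$ and extending the loss convexly, without changing the Bayes risk. We determine when $d$ can be small, and show how to find such a surrogate, allowing an arbitrarily small additive error in the Bayes risk. Two quantities defined from the loss alone characterize the least dimension up to a polynomial that does not depend on the number of labels or reports. One counts the randomized reports needed to act near-optimally. The other measures how well a reporter who sees the label can hide that fact from yes/no tests.

The proof yields an algorithm. Given any $d$-embeddable loss with $N$ labels and reports, and any fixed error, it finds a polyhedral surrogate of dimension $O(d^2\log N)$ in time $N^{O(\log N)}$. Under the randomized exponential time hypothesis this running time is nearly optimal, even for exponentially weaker approximations.

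**Keywords:** Convex surrogates, embedding dimension, Grothendieck's inequality

## 1. Introduction

Learning with a discrete loss $\ell$ usually proceeds by minimizing a convex surrogate $L$ on $\mathbb{R}^d$. The dimension $d$ is the number of real-valued functions that must be learned, so one would like it to be far below the number of labels $n$. Finocchiaro et al. (2019) show that every discrete loss is *embedded* by a polyhedral surrogate and that embeddings are consistent. They ask whether one can construct an embedding of minimal dimension.

Finocchiaro et al. (2020) call this minimum the *embedding dimension* and settle the case $d=1$. For larger $d$, their characterization involves an optimality condition and a monotonicity condition. They reduce the first to a nonconvex quadratic program, which gives lower bounds. The second asks for the existence of the surrogate itself. Two questions remain: which feature of a loss forces the dimension to be high, and how does one find a good embedding when that feature is absent?

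We answer both for $\varepsilon$-*embeddings*, whose Bayes risk may exceed that of $\ell$ by $\varepsilon$. Their least dimension $d_\varepsilon$ has a direct meaning. It equals the least dimension of any convex surrogate that can be trusted, up to $\varepsilon$, to choose a feature representation (§ 2).

Our main result is that there are only two obstructions to a small $d_\varepsilon$ (§ 3). The first is the *menu entropy* $H$, the logarithm of the number of randomized reports needed to approximate the Bayes risk. The second is the *concealment* $\Lambda$, which compares what a reporter gains from seeing the label with how much any yes/no test of the report reveals. Suppressing the dependence on the error, we prove
$$\max\{H,\Lambda\}\ \lesssim\ d_\varepsilon\ \lesssim\ \Lambda^2H .$$
The upper bound comes from an explicit surrogate built on a random binary code.

We then make the construction algorithmic with a semidefinite program, and show that its quasi-polynomial running time is nearly the best possible (§ 4). When hidden deviations are strictly unprofitable, the construction has no error at all. As an example, we obtain exact embeddings of logarithmic dimension for abstention with arbitrary misclassification costs (§ 5).

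### 1.1. Related work

General lower bounds on surrogate dimension come from feasible subspaces (Ramaswamy and Agarwal, 2016), the quadratic program above, and flats (Finocchiaro et al., 2021). Zhang (2026a,b) applies the first to the F1 and Jaccard losses. Feldman et al. (2017) bound convex relaxations through statistical queries, and Chornomaz et al. (2024) do so through topology. We know of no general converse to these bounds for embeddings.

Upper bounds have relied on low rank or on the structure of a particular loss. Our surrogate descends from the binary encoding of Ramaswamy et al. (2018) for abstain loss. For 0-1 loss, Zhang and Scott (2023) and Nueve et al. (2024) trade consistency for dimension.

Nguyen et al. (2009) and Duchi et al. (2018) show that two losses rank all feature maps alike exactly when their Bayes risks are affinely related. Finocchiaro et al. (2024) show that embedding is equivalent to equality of Bayes risks. Proposition 3 and Lemma 5 are approximate versions of these facts.

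Our method is closest to work on matrix complexity. Linial and Shraibman (2009) relate margin to discrepancy by Grothendieck's inequality, and Lee and Shraibman (2009) estimate approximate rank by a semidefinite program and random projection. Those results do not apply directly here. A loss of small embedding dimension can be far from every low-rank matrix, and the low-rank matrix that does arise, formed from subgradients, is bounded on one side only.

## 2. Setting

Let $\mathcal{Y}=[n]$ be the labels and $\mathcal{R}$ a finite set of at least two reports. A *discrete loss* is a map $\ell:\mathcal{R}\to[0,1]^{\mathcal{Y}}$. For a randomized report $\mu\in\Delta_{\mathcal{R}}$, put $\ell(\mu)=\sum_r\mu(r)\ell(r)$. A *surrogate* is a map $L:\mathbb{R}^d\to\mathbb{R}^{\mathcal{Y}}_{\ge0}$ with convex coordinates. It is *polyhedral* if each coordinate is a maximum of finitely many affine functions. The *Bayes risks* at $p\in\Delta_{\mathcal{Y}}$ are
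$$\underline{\ell}(p)=\min_r\langle p,\ell(r)\rangle,\qquad \underline{L}(p)=\inf_u\langle p,L(u)\rangle .$$
Vector inequalities, and the addition of scalars to vectors, are coordinatewise. Logarithms are natural. Throughout, $\varepsilon\ge0$ and $\delta\in(0,1]$.

**Definition 1 (Approximate embedding)** *A surrogate $L$ is an* $\varepsilon$-embedding *of $\ell$ if $\underline{\ell}\le\underline{L}\le\underline{\ell}+\varepsilon$. We write $d_\varepsilon$ for the least dimension of an $\varepsilon$-embedding.*

Every $\varepsilon$-embedding comes with a randomized link. Since $\langle p,L(u)\rangle\ge\underline{\ell}(p)$ for all $p$, the minimax theorem gives $\psi(u)\in\Delta_{\mathcal{R}}$, computable by linear programming, with
$$\ell(\psi(u))\le L(u).\tag{1}$$
Hence the target regret of $\psi(u)$ is at most $\varepsilon$ plus the surrogate regret of $u$. In particular, linking to the most likely report under $\psi(u)$ is calibrated at every $p$ whose best report wins by more than $2\varepsilon$.

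Approximate embeddings are exactly what one needs when features are learned. For finitely supported $(Y,Z)$, let $p_z$ be the law of $Y$ given $Z=z$, and write $\underline{L}(Y|Z)=\mathbb{E}\,\underline{L}(p_Z)$.

**Definition 2 (Faithful surrogate)** *A surrogate $L$ is* $\varepsilon$-faithful *to $\ell$ if, for all finitely supported $(Y,Z,Z')$,*
$$\underline{L}(Y|Z)\le\underline{L}(Y|Z')\implies\underline{\ell}(Y|Z)\le\underline{\ell}(Y|Z')+\varepsilon .$$

**Proposition 3** *The least dimension of an $\varepsilon$-faithful surrogate is $d_\varepsilon$.*

We also need a linear-algebraic form of Definition 1.

**Definition 4 (Certifying subspace)** *A subspace $V\subseteq\mathbb{R}^{\mathcal{R}}$ containing the constants* certifies error $\varepsilon$ *if, for every $p\in\Delta_{\mathcal{Y}}$, there are $A_1,\dots,A_n\in V$ such that*
$$A_y(r)\le\ell(r)_y\quad\text{and}\quad\sum_{y'}p_{y'}A_{y'}(r)\ge\underline{\ell}(p)-\varepsilon\qquad\text{for all }r,y.\tag{2}$$

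**Lemma 5** *The following are equivalent:*

1. *$d_\varepsilon\le d$.*
2. *Some subspace of dimension at most $d+1$ certifies error $\varepsilon$.*
3. *There are a polyhedral surrogate $L$ on $\mathbb{R}^d$ and a map $\varphi:\mathcal{R}\to\mathbb{R}^d$ with $\underline{L}\ge\underline{\ell}$ and $L(\varphi(r))\le\ell(r)+\varepsilon$ for all $r$.*

*Moreover, if each report is uniquely optimal for some distribution, then $d_0$ is the embedding dimension of Finocchiaro et al. (2020).*

Both results are proved in Appendix A.

## 3. General characterization

We first define the two quantities and state the theorem (§ 3.1). We then prove the lower bounds (§ 3.2) and construct the surrogate (§ 3.3).

### 3.1. Menus and insiders

**Definition 6 (Menu entropy)** *An* $\varepsilon$-menu *is a finite set $M\subseteq\Delta_{\mathcal{R}}$ with $\min_{\mu\in M}\langle p,\ell(\mu)\rangle\le\underline{\ell}(p)+\varepsilon$ for all $p$. The* menu entropy *$H_\varepsilon$ is the least value of $\log|M|$ over $\varepsilon$-menus.*

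**Definition 7 (Insider)** *An* insider *is a finitely supported random triple $(Z,Y,S)$ consisting of a context, a label and a report. Let $\mu_{z,y}$ be the law of $S$ given $(Z,Y)=(z,y)$, and $\mu_z$ its law given $Z=z$. The* advantage *and* leakage *of the insider are*
$$\mathrm{adv}=\underline{\ell}(Y|Z)-\mathbb{E}\,\ell(S)_Y,\qquad \mathrm{leak}=\max_{f\in\{-1,1\}^{\mathcal{R}}}\mathbb{E}\,\big|\langle\mu_{Z,Y}-\mu_Z,f\rangle\big| .$$

The advantage is the amount by which the insider beats the best reporter who sees only the context. The leakage is the largest effect that the label has, given the context, on a yes/no test $f$ of the report. The same test must be used in every context. By convexity, allowing $f\in[-1,1]^{\mathcal{R}}$ does not change the leakage.

**Definition 8 (Concealment)** *The* concealment *$\Lambda_\varepsilon$ is the least $\Lambda\ge0$ such that every insider satisfies $\mathrm{adv}\le\varepsilon+\Lambda\cdot\mathrm{leak}$.*

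Since $\mathrm{adv}\le\mathbb{E}\|\mu_{Z,Y}-\mu_Z\|_1\le|\mathcal{R}|\cdot\mathrm{leak}$, we always have $\Lambda_\varepsilon\le|\mathcal{R}|$.

**Theorem 9** *For every discrete loss, the following hold.*

1. *(Necessity) $H_{\varepsilon+\delta}\le d_\varepsilon\log(4/\delta)$ and $\Lambda_{\varepsilon+\delta}\le4(d_\varepsilon+1)/\delta$.*
2. *(Sufficiency) $d_{2\varepsilon+\delta}\le1+128\,\Lambda_\varepsilon^2H_\varepsilon/\delta^2$.*
3. *(Binary codes) There is an $(\varepsilon+\delta)$-embedding of dimension at most $1+128\,\Lambda_\varepsilon^2\log|\mathcal{R}|/\delta^2$ that places each report at a corner of the hypercube.*

Thus, in any family of losses, $d_\varepsilon$ is bounded for every fixed $\varepsilon>0$ if and only if both $H_\varepsilon$ and $\Lambda_\varepsilon$ are. The same holds for polynomial growth in any parameter of the family.

### 3.2. Lower bounds

The bound on menu entropy is a volume argument.

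**Proposition 10** *$H_{\varepsilon+\delta}\le d_\varepsilon\log(4/\delta)$.*

**Proof** Take $L$ and $\varphi$ from Lemma 5, and let $K=\operatorname{conv}\varphi(\mathcal{R})$. Then $L\le1+\varepsilon$ on $K$. We work in the affine hull of $K$, of dimension $d\le d_\varepsilon$. If $d=0$, eq. (1) gives a menu of size one, so assume $d\ge1$.

The function $x\mapsto\operatorname{vol}(K\cap(x-K))$ has integral $\operatorname{vol}(K)^2$ and is supported on $2K$. After a translation, we may therefore assume that $K_0=K\cap(-K)$ has volume at least $2^{-d}\operatorname{vol}(K)$.

Choose a maximal set $X\subseteq(1-\delta)K$ for which the sets $x+\frac\delta2K_0$, $x\in X$, are disjoint. These sets lie in $K$, so $|X|\le(4/\delta)^d$. By maximality, for each $r$ some $x\in X$ lies in $(1-\delta)\varphi(r)+\delta K_0$. Convexity and eq. (1) give
$$\ell(\psi(x))\le L(x)\le(1-\delta)(\ell(r)+\varepsilon)+\delta(1+\varepsilon)\le\ell(r)+\varepsilon+\delta .$$
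So $\psi(X)$ is an $(\varepsilon+\delta)$-menu. ■

For concealment we use the factorization form of Grothendieck's inequality, whose real constant is less than $2$.

**Theorem 11 (Grothendieck; see Pisier (2012))** *Let $T$ be a real matrix with $|a^\top Tb|\le\kappa$ for all sign vectors $a,b$. Then there are probability vectors $\alpha$ on the rows and $\beta$ on the columns such that $|a^\top Tb|\le2\kappa\|a\|_{L^2(\alpha)}\|b\|_{L^2(\beta)}$ for all real $a,b$.*

For a matrix $G$ of the same shape, put $\widetilde G=\operatorname{diag}(\alpha)^{1/2}\,G\,\operatorname{diag}(\beta)^{1/2}$. Note that $T$ vanishes on rows and columns of weight zero. Applying the theorem to each term in a singular value decomposition of $\widetilde G$ gives
$$|\langle T,G\rangle|\le2\kappa\,\|\widetilde G\|_{\mathrm{tr}},\tag{3}$$
where $\|\cdot\|_{\mathrm{tr}}$ is the sum of the singular values.

The certificates in eq. (2) form a low-rank matrix whose entries may be arbitrarily negative. We show that, after a few rows are discarded, the one-sided bound controls the operator norm.

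**Proposition 12** *$\Lambda_{\varepsilon+\delta}\le4(d_\varepsilon+1)/\delta$.*

**Proof** Let $d=d_\varepsilon$, and fix an insider. Write $w=(z,y)$, and let $\omega$ be the law of $(Z,Y)$. Define
$$P(w,r)=\omega(w)\mu_{z,y}(r),\qquad Q(w,r)=\omega(w)\mu_z(r),\qquad T=P-Q .$$
Theorem 11 applies to $T$ with $\kappa=\mathrm{leak}$. Let $\alpha,\beta$ be the resulting weights.

For each $z$, take certificates $A_{z,y}$ for $p_z$ from a fixed certifying subspace of dimension at most $d+1$. If $\underline{\ell}(p_z)\le\varepsilon$, take them to be zero. Put $F(w,r)=1-A_w(r)$. This matrix has rank at most $d+1$, and for every $r$,
$$F(w,r)\ge1-\ell(r)_y\ge0,\qquad\sum_yp_z(y)F((z,y),r)\le\min\{1,\ 1-\underline{\ell}(p_z)+\varepsilon\}.\tag{4}$$
Averaging the first inequality under $P$ and the second under $Q$ gives
$$\mathrm{adv}\le\varepsilon+\mathbb{E}_P\min\{1,F\}-\mathbb{E}_QF.\tag{5}$$

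Let $t=2/\delta$. Call a row $w$ *good* if $\alpha(w)\le t\,\omega(w)$ and $\sum_r\beta(r)F(w,r)\le t$. The first requirement fails with $\omega$-probability at most $1/t$. So does the second, by eq. (4) and Markov's inequality. Let $G$ equal $F$ on good rows and zero elsewhere. Then $\mathbb{E}_P\min\{1,F\}\le\delta+\mathbb{E}_PG$ and $\mathbb{E}_QF\ge\mathbb{E}_QG$, so eq. (5) yields
$$\mathrm{adv}\le\varepsilon+\delta+\langle T,G\rangle .$$

The matrix $G$ is nonnegative. Every row satisfies $\sum_r\beta(r)G(w,r)\le t$. By eq. (4), every column satisfies $\sum_w\alpha(w)G(w,r)\le t\sum_w\omega(w)F(w,r)\le t$. The Cauchy–Schwarz inequality with weights $\alpha(w)\beta(r)G(w,r)$ therefore gives
$$\Big|\sum_{w,r}\alpha(w)\beta(r)G(w,r)\,a_wb_r\Big|\le t\,\|a\|_{L^2(\alpha)}\|b\|_{L^2(\beta)} .$$
Thus $\widetilde G$ has operator norm at most $t$, and its rank is at most $d+1$. By eq. (3), $\langle T,G\rangle\le2t(d+1)\cdot\mathrm{leak}$. ■

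The bound improves to order $\sqrt d$ for surrogates that are bounded on a symmetric set, such as a norm ball.

**Proposition 13** *Let $L$ be a surrogate on $\mathbb{R}^d$ with $\underline{L}\ge\underline{\ell}$ and $L(\varphi(r))\le\ell(r)+\varepsilon$ for all $r$. Suppose that $L\le C$ on a convex set $K=-K$ containing $\varphi(\mathcal{R})$, where $C\ge1$. Then $\Lambda_{\varepsilon+\delta}\le2C^2\sqrt d/\delta$.*

The proof is in Appendix A.

### 3.3. Constructing a surrogate

A *test distribution* $\tau$ is the law of a random $f\in\mathbb{R}^{\mathcal{R}}$ that is either a sign vector or a centered Gaussian vector whose coordinates have variance at most $1$. Write $\|\nu\|_\tau=\mathbb{E}_{f\sim\tau}|\langle\nu,f\rangle|$.

An insider with constant context is described by $p\in\Delta_{\mathcal{Y}}$ and $\mu_1,\dots,\mu_n\in\Delta_{\mathcal{R}}$. We call it *simple*, and write $\bar\mu=\sum_yp_y\mu_y$ and $\nu_y=\mu_y-\bar\mu$.

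**Condition 1 (Detection condition)** *A test distribution $\tau$ is* $(\varepsilon,\Lambda)$-detecting *on $\mathcal{P}\subseteq\Delta_{\mathcal{Y}}$ if every simple insider with $p\in\mathcal{P}$ satisfies*
$$\underline{\ell}(p)-\sum_yp_y\,\ell(\mu_y)_y\le\varepsilon+\Lambda\sum_yp_y\|\nu_y\|_\tau .$$

The contexts in Definition 7 are what allow a single $\tau$ to serve all $p$.

**Lemma 14** *Some distribution on $\{-1,1\}^{\mathcal{R}}$ is $(\varepsilon,\Lambda_\varepsilon)$-detecting on $\Delta_{\mathcal{Y}}$.*

**Proof** Fix finitely many simple insiders. Consider the game in which one player picks one of them, and the other picks a sign vector $f$ and receives
$$\varepsilon+\Lambda_\varepsilon\sum_yp_y|\langle\nu_y,f\rangle|-\mathrm{adv}.$$
A mixed strategy of the first player is an insider whose context records the choice. By Definition 8, some $f$ has nonnegative expected payoff against it. The minimax theorem gives one $\tau$ with nonnegative payoff against each of the fixed insiders. The constraints on $\tau$ are closed and $\tau$ ranges over a compact simplex, so one $\tau$ works for all simple insiders. ■

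We now sample tests and use their answers as coordinates. Given $\tau$, parameters $\varepsilon,\Lambda,\delta$, and a finite set $M\subseteq\Delta_{\mathcal{R}}$, let $d=1+\lfloor128\Lambda^2\log|M|/\delta^2\rfloor$. Draw $f_1,\dots,f_d$ independently from $\tau$, set $\varphi(\nu)=(\langle\nu,f_i\rangle)_{i\le d}$, and define
$$L(u)_y=\varepsilon+\delta+\min_{\mu\in\operatorname{conv}M}\Big\{\ell(\mu)_y+\frac{2\Lambda}{d}\,\|u-\varphi(\mu)\|_1\Big\}.\tag{6}$$
This is the value of a linear program with $u$ on the right-hand side, so $L$ is polyhedral. Clearly $L(\varphi(\mu))\le\ell(\mu)+\varepsilon+\delta$ for $\mu\in M$.

**Lemma 15** *With probability at least $1/2$,*
$$\Lambda\|\mu-\mu'\|_\tau\le\frac\Lambda d\|\varphi(\mu-\mu')\|_1+\delta\qquad\text{for all }\mu,\mu'\in\operatorname{conv}M.\tag{7}$$
*If eq. (7) holds and $\tau$ is $(\varepsilon,\Lambda)$-detecting on $\mathcal{P}$, then $\underline{L}\ge\underline{\ell}$ on $\mathcal{P}$.*

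**Proof** Let $\nu$ range over $\operatorname{conv}M-\operatorname{conv}M$, and put $\xi=\max_\nu(\|\nu\|_\tau-\|\varphi(\nu)\|_1/d)\ge0$. Let $\sigma_1,\dots,\sigma_d$ be independent uniform signs. Symmetrization, followed by the contraction principle (Ledoux and Talagrand, 1991), gives
$$\mathbb{E}\,\xi\le\frac2d\,\mathbb{E}\max_\nu\sum_i\sigma_i|\langle\nu,f_i\rangle|\le\frac2d\,\mathbb{E}\max_\nu\sum_i\sigma_i\langle\nu,f_i\rangle=\frac4d\,\mathbb{E}\max_{\mu\in M}\sum_i\sigma_i\langle\mu,f_i\rangle .$$
Each of the last sums is subgaussian with variance proxy $d$. Hence $\mathbb{E}\,\xi\le4\sqrt{2\log|M|/d}$, and $\Lambda\,\mathbb{E}\,\xi\le\delta/2$. Markov's inequality gives the first claim.

For the second, fix $p\in\mathcal{P}$ and $u$, and let $\mu_y$ attain the minimum in eq. (6). The triangle inequality and convexity of the norm give
$$\sum_yp_y\|\varphi(\nu_y)\|_1\le\sum_yp_y\|\varphi(\mu_y)-u\|_1+\|u-\varphi(\bar\mu)\|_1\le2\sum_yp_y\|u-\varphi(\mu_y)\|_1.\tag{8}$$
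By eq. (8), eq. (7) and the detection condition,
$$\langle p,L(u)\rangle\ge\varepsilon+\sum_yp_y\,\ell(\mu_y)_y+\Lambda\sum_yp_y\|\nu_y\|_\tau\ge\underline{\ell}(p).\qquad■$$

**Proof [Proof of Theorem 9]** Part 1 is Propositions 10 and 12. For the other parts, apply Lemma 15 to the distribution from Lemma 14, so that $\underline{L}\ge\underline{\ell}$ everywhere. If $M$ is a smallest $\varepsilon$-menu, then $\underline{L}\le\underline{\ell}+2\varepsilon+\delta$, which proves part 2. If $M=\mathcal{R}$, then $\underline{L}\le\underline{\ell}+\varepsilon+\delta$ and each $\varphi(r)$ is a sign vector, which proves part 3. ■

If undetected deviations carry a strict penalty, the penalty absorbs the sampling error and the embedding is exact.

**Corollary 16** *Suppose that, for some test distribution $\tau$, every simple insider satisfies*
$$\mathrm{adv}\le\sum_yp_y\big(\Lambda\|\nu_y\|_\tau-\delta\|\nu_y\|_1\big).$$
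*Then $d_0\le1+128\Lambda^2\log|\mathcal{R}|/\delta^2$.*

**Proof** Take $M=\mathcal{R}$ and a sample satisfying eq. (7). Each $\nu_y$ is $\|\nu_y\|_1/2$ times a difference of two distributions. Scaling eq. (7) by this factor gives $\mathrm{adv}\le\frac\Lambda d\sum_yp_y\|\varphi(\nu_y)\|_1$. By eq. (8), the surrogate in eq. (6), with the constant $\varepsilon+\delta$ removed, is a $0$-embedding. ■

## 4. Computing an embedding

### 4.1. A semidefinite program

Lemma 14 optimizes over exponentially many tests. To obtain an algorithm, we replace the tests by vectors and the simplex by a finite set. Let $k=\lceil\log|\mathcal{R}|/(2\delta^2)\rceil$, and let $\mathcal{P}_k$ be the set of empirical distributions of $k$ labels, so that $|\mathcal{P}_k|\le n^k$.

**Definition 17 (Semidefinite program)**

**Given:** *a loss $\ell$ and parameters $\Lambda,\delta$.*

**Variables:** *vectors $x_r$ and $g_{p,y}$ of Euclidean norm at most $1$, reals $b_{p,y}$, and a real $e$, for $r\in\mathcal{R}$, $p\in\mathcal{P}_k$, $y\in\mathcal{Y}$.*

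**Objective:** *minimize $e$ subject to*
$$b_{p,y}+2\Lambda\langle g_{p,y},x_r\rangle\le\ell(r)_y\qquad(\forall p,y,r),\tag{9}$$
$$\sum_yp_y\big(b_{p,y}+2\Lambda\langle g_{p,y},x_r\rangle\big)\ge\underline{\ell}(p)-e\qquad(\forall p,r).\tag{10}$$

Given the vectors, it is optimal to make each $b_{p,y}$ as large as eq. (9) allows. The objective then becomes a convex, $O(\Lambda)$-Lipschitz function of the Gram matrix, which ranges over a bounded set. So the program can be solved to within $\delta$ in time polynomial in its size (Grötschel et al., 1988). We count square roots and Gaussian samples as elementary operations.

**Theorem 18** *There is a randomized algorithm that, given $\ell,\varepsilon,\delta$, outputs a polyhedral surrogate of dimension*
$$O\big((1+\Lambda_\varepsilon)^2\log|\mathcal{R}|/\delta^2\big)$$
*which is an $(\varepsilon+3\delta)$-embedding with probability at least $1/2$. Its running time is $n^{O(\log|\mathcal{R}|/\delta^2)}$ times a polynomial in the input length.*

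**Proof** We first show that the optimum is at most $\varepsilon$ when $\Lambda\ge\Lambda_\varepsilon$. Take $\tau$ from Lemma 14, and let $x_r\in L^2(\tau)$ be the unit vector $f\mapsto f(r)$. Writing $x(\nu)=\sum_r\nu(r)x_r$, we have $\|x(\nu)\|\ge\|\nu\|_\tau$. On this finite-dimensional space, define
$$L^\circ(u)_y=\min_{\mu\in\Delta_{\mathcal{R}}}\big\{\ell(\mu)_y+2\Lambda\|u-x(\mu)\|\big\}.$$
The argument for eq. (8) applies to any norm, so $\langle p,L^\circ(u)\rangle\ge\underline{\ell}(p)-\varepsilon$ for all $p$ and $u$.

Each coordinate of $L^\circ$ is convex and $2\Lambda$-Lipschitz. At a minimizer $u$ of $\langle p,L^\circ\rangle$, there are therefore subgradients $2\Lambda g_{p,y}$ with $\|g_{p,y}\|\le1$ and $\sum_yp_yg_{p,y}=0$. Put $b_{p,y}=L^\circ(u)_y-2\Lambda\langle g_{p,y},u\rangle$. Then eq. (9) follows from $L^\circ(x_r)\le\ell(r)$, and eq. (10) holds with $e=\varepsilon$.

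The algorithm tries $\Lambda=1,2,4,\dots$ until it finds a solution with $e\le\varepsilon+\delta$. It stops with $\Lambda\le2(1+\Lambda_\varepsilon)$. For this solution and any simple insider with $p\in\mathcal{P}_k$, eqs. (9) and (10) give
$$\sum_yp_y\,\ell(\mu_y)_y\ge\sum_yp_y\big(b_{p,y}+2\Lambda\langle g_{p,y},x(\bar\mu)+x(\nu_y)\rangle\big)\ge\underline{\ell}(p)-e-2\Lambda\sum_yp_y\|x(\nu_y)\| .$$
Let $\tau'$ be the law of $(\langle\gamma,x_r\rangle)_r$ for a standard Gaussian vector $\gamma$. Then $\|\nu\|_{\tau'}=\sqrt{2/\pi}\,\|x(\nu)\|$, so $\tau'$ is $(\varepsilon+\delta,3\Lambda)$-detecting on $\mathcal{P}_k$. Form eq. (6) with these parameters and $M=\mathcal{R}$. The resulting $L$ has the stated dimension and satisfies $\underline{L}\le\underline{\ell}+\varepsilon+2\delta$. By Lemma 15, with probability at least $1/2$ it satisfies $\underline{L}\ge\underline{\ell}$ on $\mathcal{P}_k$.

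Finally, let $\hat p$ be the empirical distribution of $k$ draws from an arbitrary $p$. By concavity and Hoeffding's maximal inequality,
$$\underline{L}(p)\ge\mathbb{E}\,\underline{L}(\hat p)\ge\mathbb{E}\,\underline{\ell}(\hat p)\ge\underline{\ell}(p)-\sqrt{\log|\mathcal{R}|/(2k)}\ge\underline{\ell}(p)-\delta .$$
The algorithm outputs $L+\delta$. ■

Running the algorithm with $\varepsilon+\delta$ in place of $\varepsilon$, and applying Propositions 12 and 13, gives the following.

**Corollary 19** *In the same time, one can find an $(\varepsilon+4\delta)$-embedding of dimension $O((d_\varepsilon+1)^2\log|\mathcal{R}|/\delta^4)$. If a $d$-dimensional surrogate as in Proposition 13 exists, the dimension found is $O(C^4(d+1)\log|\mathcal{R}|/\delta^4)$.*

### 4.2. The running time is nearly optimal

Let $N=n+|\mathcal{R}|$. For fixed error, the algorithm takes time $N^{O(\log N)}$. Nearly this much time is needed even to tell polylogarithmic dimension from polynomial dimension. The *randomized exponential time hypothesis* states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$.

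**Theorem 20** *Assume the randomized exponential time hypothesis. There are constants $\varepsilon_0,c,C>0$ such that, for every $\zeta>0$, no randomized algorithm running in time $N^{(\log N)^{1-\zeta}}$ distinguishes between these two cases:*

1. *$d_\varepsilon\le C\varepsilon^{-2}\log^5N$ for all $\varepsilon\in(0,1]$;*
2. *$d_{\varepsilon_0}\ge N^c$.*

The proof, in Appendix B, uses both directions of Theorem 9.

## 5. Example: Abstention with arbitrary costs

The abstain loss studied by Ramaswamy et al. (2018) charges the same amount for every mistake. Corollary 16 gives logarithmic dimension without this symmetry.

**Proposition 21** *Let $\perp\in\mathcal{R}$, $s\ge1$ and $c\in(0,1]$. Suppose each label $y$ has a set $G_y$ of at most $s$ reports such that $\ell(r)_y\ge\ell(\perp)_y+c$ for all $r\notin G_y\cup\{\perp\}$. Then $\Lambda_0\le7\sqrt{s/c}$ and $d_0=O(s\log|\mathcal{R}|/c^3)$.*

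**Proof** Fix a simple insider, and put $g(r,y)=\ell(\perp)_y-\ell(r)_y$. Let $U$ consist of $\perp$ and the reports $r$ with $\Pr_{y\sim p}[r\in G_y]>c/4$. Then $|U\cup G_y|\le1+4s/c+s\le6s/c$.

Compare the insider with a reporter who draws from $\bar\mu$ and replaces each report outside $U$ by $\perp$. This gives
$$\mathrm{adv}\le\sum_yp_y\Big(\sum_{r\in U}\nu_y(r)g(r,y)+\sum_{r\notin U}\mu_y(r)g(r,y)\Big).$$
Outside $U$ we have $g(r,y)\le-c+2\cdot\mathbf{1}\{r\in G_y\}$. Using $\mu_y\le\bar\mu+|\nu_y|$ in the indicator term, together with the definition of $U$, we get
$$\mathrm{adv}\le-\frac c2\,\bar\mu(\mathcal{R}\setminus U)+\sum_yp_y\Big(\sum_{r\in U}|\nu_y(r)|+2\sum_{r\in G_y\setminus U}|\nu_y(r)|\Big).$$
Since $\sum_yp_y\sum_{r\notin U}|\nu_y(r)|\le2\bar\mu(\mathcal{R}\setminus U)$, it follows that
$$\mathrm{adv}\le\sum_yp_y\Big(2\sum_{r\in U\cup G_y}|\nu_y(r)|-\frac c4\|\nu_y\|_1\Big)\le\sum_yp_y\Big(2\sqrt{6s/c}\,\|\nu_y\|_2-\frac c4\|\nu_y\|_1\Big).$$
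For $\tau$ uniform on sign vectors, Khintchine's inequality gives $\|\nu\|_2\le\sqrt2\,\|\nu\|_\tau$ (Szarek, 1976). So Corollary 16 applies with $\Lambda=7\sqrt{s/c}$ and $\delta=c/4$. Averaging the same inequality over contexts bounds $\Lambda_0$. ■

Taking $G_y=\{y\}$, every cost-sensitive classification problem has an exact $O(\log n)$-dimensional embedding, provided that abstaining is cheaper than every mistake by a fixed margin. The $n(n-1)$ misclassification costs are otherwise arbitrary.

This example also helps show that neither quantity in Theorem 9 can be dropped. For abstain loss with cost $1/2$, concealment is bounded. Yet $H_\varepsilon\ge\log n$ for $\varepsilon<1/4$, because a randomized report with loss at most $\varepsilon$ on $y$ puts more than half its mass on $y$. In case 2 of Theorem 20, by contrast, menu entropy is at most $\log N$ while the dimension is polynomial in $N$.

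## 6. Discussion

The quadratic program of Finocchiaro et al. (2020) treats one level set at a time and leaves open whether the solutions can be glued into a convex loss. In our approach the gluing is done by Lemma 14. The context lets an insider visit many level sets, and the minimax theorem then selects tests that work on all of them. One consequence is that binary codes are nearly universal: every $d$-embeddable loss has a $\delta$-embedding built on a code of length $O(d^2\log|\mathcal{R}|/\delta^4)$.

Our characterization has polynomial slack and concerns positive error. For the exact dimension $d_0$ we obtain two lower bounds and a sufficient condition, but not a characterization. The distinction is real. The 0-1 loss has $d_0=n-1$, whereas adding an abstain report of cost $1-\varepsilon$ and applying Proposition 21 shows that $d_\varepsilon=O(\log n/\varepsilon^3)$.

**Future Work.** We do not know the best exponents in Theorem 9, or whether some algorithm achieves dimension nearly linear in $d_\varepsilon$ without the hypothesis of Proposition 13. Evaluating eq. (6) also requires a linear program over the menu. It would be useful to know which exponentially large losses admit a compact form of that program.

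## Appendix A. Characterization omitted proofs

**Proof [Proof of Proposition 3]** An $\varepsilon$-embedding is clearly $\varepsilon$-faithful. Conversely, let $L$ be $\varepsilon$-faithful, and let $\Sigma\subseteq\mathbb{R}^2$ be the set of all pairs
$$(a,b)=\big(\underline{L}(Y|Z)-\underline{L}(Y|Z'),\ \underline{\ell}(Y|Z)-\underline{\ell}(Y|Z')\big).$$
Swapping $Z$ and $Z'$ shows that $\Sigma=-\Sigma$. Mixing two triples by a coin that is revealed in both $Z$ and $Z'$ shows that $\Sigma$ is convex.

By faithfulness, $\Sigma$ misses the quadrant $\{a<0,\ b>\varepsilon\}$. Separation gives $s,t\ge0$, not both zero, with $tb-sa\le t\varepsilon$ on $\Sigma$. If $t>0$, put $\lambda=s/t$. If $t=0$, symmetry forces $a=0$ on $\Sigma$, so that $b\le\varepsilon$, and we put $\lambda=0$. In either case $b-\lambda a\le\varepsilon$ on $\Sigma$.

Let $h=\underline{\ell}-\lambda\underline{L}$, a bounded function. Any two finitely supported distributions on $\Delta_{\mathcal{Y}}$ with the same mean are the laws of the posteriors given some $Z$ and $Z'$. Hence the concave envelope of $h$, minus $\varepsilon$, lies below the convex envelope of $h$. By Fenchel duality (Rockafellar, 1997, Theorem 31.1), an affine function lies between the two. On the simplex it has the form $\langle p,v\rangle$, so $h(p)-\varepsilon\le\langle p,v\rangle\le h(p)$.

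The convex loss $\lambda L+v+\varepsilon$ thus has Bayes risk between $\underline{\ell}$ and $\underline{\ell}+\varepsilon$. Taking $p$ to be a point mass shows that it is nonnegative. ■

**Proof [Proof of Lemma 5]** The implication $(3)\Rightarrow(1)$ is immediate.

$(1)\Rightarrow(2)$. Let $L$ be an $\varepsilon$-embedding in dimension $d$, and fix $\eta>0$. By the minimax theorem,
$$\inf_u\max_p\langle p,L(u)-\ell(r)\rangle=\max_p\big(\underline{L}(p)-\langle p,\ell(r)\rangle\big)\le\varepsilon .$$
So there are points $\varphi(r)$ with $L(\varphi(r))\le\ell(r)+\varepsilon+\eta$. Let $V_\eta$ be spanned by the constants and the coordinates of $\varphi$.

Given $p$, let $u$ minimize $\langle p,L\rangle$ on $\operatorname{conv}\varphi(\mathcal{R})$. There are subgradients $g_y\in\partial L(u)_y$ with $\langle\sum_yp_yg_y,\varphi(r)-u\rangle\ge0$ for all $r$. The functions
$$A_y(r)=L(u)_y+\langle g_y,\varphi(r)-u\rangle-\varepsilon-\eta\tag{11}$$
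show that $V_\eta$ certifies error $\varepsilon+\eta$.

By compactness of the Grassmannians, $V_\eta$ converges along some sequence $\eta\to0$ to a subspace $V$ of dimension at most $d+1$ containing the constants. Fix $p$. If $p_y=0$, we may take $A_y=0$. Otherwise eq. (2) gives $-(1+\varepsilon+\eta)/p_y\le A_y\le1$. So the certificates converge along a further subsequence, and $V$ certifies error $\varepsilon$.

$(2)\Rightarrow(3)$. Unused coordinates can be added at the end, so assume $\dim V=d+1$. Choose a basis $1,\varphi_1,\dots,\varphi_d$ of $V$. Each element of $V$ then equals $a\circ\varphi$ for a unique affine function $a$ on $\mathbb{R}^d$.

Let $\mathcal{P}$ be the finite set of vertices of the level sets $\gamma_r=\{p:\langle p,\ell(r)\rangle=\underline{\ell}(p)\}$. For $p\in\mathcal{P}$, take certificates $A_y$ and subtract from each the nonnegative function $\sum_{y'}p_{y'}A_{y'}-\underline{\ell}(p)+\varepsilon\in V$. The corresponding affine functions $a_{p,y}$ satisfy $a_{p,y}(\varphi(r))\le\ell(r)_y$, and $\sum_yp_ya_{p,y}$ is identically $\underline{\ell}(p)-\varepsilon$. Put
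$$L(u)_y=\varepsilon+\max_{p\in\mathcal{P}}a_{p,y}(u).$$
Then $L(\varphi(r))\le\ell(r)+\varepsilon$. Also $\langle p,L(u)\rangle\ge\underline{\ell}(p)$ on $\mathcal{P}$, and hence on every $\gamma_r$, where both sides are linear in $p$. In particular $L\ge0$.

For the last claim, recall that a polyhedral $L$ embeds $\ell$ if there is an injective $\varphi$ such that $L(\varphi(r))=\ell(r)$ and $\varphi(r)$ is optimal exactly when $r$ is. This implies $\underline{L}=\underline{\ell}$. Conversely, take $L,\varphi$ as in (3) with $\varepsilon=0$. Each $r$ is uniquely optimal for some $p$, which by perturbation we may take to have full support. Then $\langle p,L(\varphi(r))\rangle\ge\langle p,\ell(r)\rangle$ forces $L(\varphi(r))=\ell(r)$. These vectors are distinct, so $\varphi$ is injective. Equality of the Bayes risks gives the optimality requirement. ■

**Proof [Proof of Proposition 13]** Let $\theta=\delta/C$ and $\varphi'=(1-\theta)\varphi$. By convexity, $L(\varphi'(r))\le\ell(r)+\varepsilon+\delta$. Fix an insider, with $T$ as in Proposition 12. For each context $z$, form the certificates in eq. (11) using $\varphi'$ and $\eta=\delta$. They involve a point $u_z\in(1-\theta)K$ and subgradients $g_w$.

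For $v\in K$ we have $u_z\pm\theta v\in K$, so $0\le L\le C$ on $K$ implies $\theta|\langle g_w,v\rangle|\le C$. The matrix $G(w,r)=\langle g_w,\varphi'(r)\rangle$ therefore has rank at most $d$ and entries of absolute value at most $C^2/\delta$. Comparison with the Frobenius norm gives $\|\widetilde G\|_{\mathrm{tr}}\le C^2\sqrt d/\delta$.

The rows of $T$ sum to zero, so eq. (2) yields $\mathrm{adv}\le\varepsilon+\delta-\langle T,G\rangle$. Now apply eq. (3). ■

## Appendix B. Proof of Theorem 20

The reduction follows the birthday repetition idea of Aaronson et al. (2014), with a subset gadget in the style of Althöfer (1994) to enforce uniformity.

We use the following standard consequence of the sparsification lemma (Impagliazzo et al., 2001) and quasi-linear PCPs (Dinur, 2007). Under the hypothesis, there are constants $\eta\in(0,1)$ and $D$ such that, for every $\zeta>0$, the following task cannot be solved in randomized time $2^{O(m^{1-\zeta})}$. The input is a 3-CNF formula with $m$ clauses, in which each variable occurs at most $D$ times. One must decide whether it is satisfiable or every assignment violates at least $\eta m$ clauses. We assume that $m$ is large.

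**Batches.** Let $B=\lceil\sqrt m\rceil$, and split the variables into $B$ blocks of size at most $3B$. Let $t=\lfloor\eta B/(72D)\rfloor$. To form a *batch*, draw $t$ clauses independently and uniformly, keeping each unless it shares a block with a clause kept earlier. At any time, at most $9DBt\le\eta m/2$ clauses are excluded in this way.

Fix an assignment that violates at least $\eta m$ clauses. Each draw is both kept and violated with conditional probability at least $\eta/2$. Say that a batch *misses* the assignment if it contains fewer than $\eta t/4$ violated clauses. By the Chernoff bound, this has probability at most $e^{-\eta t/16}$.

Draw $K=2^{\lfloor\eta t/16\rfloor}$ independent batches. At least $m$ of them miss the fixed assignment with probability at most $1/m!$. There are at most $2^{3m}$ assignments. So in the unsatisfiable case, with probability $1-o(1)$, every assignment is missed by fewer than $m$ batches.

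**The loss.** Fix a rational constant $\rho>0$ with $\rho\le\eta t/(32B)$ for all large $m$. Let $(h_{iq})$ be a $K\times K$ Hadamard matrix. A label is a tuple $y=(j,b,q,\sigma)$, where $j\in[B]$, $b$ is an assignment to block $j$, $q\in[K]$, and $\sigma=\pm1$. There are two kinds of reports.

- A *set report* is a subset $J\subseteq[B]$, with
$$\ell(J)_y=\tfrac12-\tfrac12\big(\mathbf{1}\{j\in J\}-|J|/B\big).$$
- A *batch report* is a triple $r=(i,a,\sigma')$, where $i\in[K]$, $\sigma'=\pm1$, and $a$ picks one literal from each clause of batch $i$. Its loss is
$$\ell(r)_y=\tfrac12+\tfrac14\,\mathrm{pen}(r,y)-\rho\,\sigma\sigma'h_{iq}.$$
Here $\mathrm{pen}(r,y)$ counts the picked literals that lie in block $j$ and are false under $b$.

The picked literals lie in distinct blocks, so $\mathrm{pen}\in\{0,1\}$ and all losses lie in $[0,1]$. Moreover, $\log N=\Theta(\sqrt m)$ and $K=N^{\Omega(1)}$.

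**Satisfiable formulas give case 2.** Fix a satisfying assignment, and let $a_i$ pick true literals in batch $i$. Draw $j,q,\sigma,i$ independently and uniformly, and let $b$ be the restriction of the assignment to block $j$. Consider the simple insider who reports $(i,a_i,\sigma h_{iq})$.

Every fixed report has expected loss at least $1/2$, while the insider has loss $1/2-\rho$. For a test $f$, put $f^-(i)=\frac12(f(i,a_i,1)-f(i,a_i,-1))$. Then
$$\langle\nu_y,f\rangle=\frac\sigma K\sum_ih_{iq}f^-(i).$$
By orthogonality, this has second moment at most $1/K$. So $\mathrm{leak}\le K^{-1/2}$, and $\Lambda_{\rho/2}\ge\rho\sqrt K/2$. Part 1 of Theorem 9 gives $d_{\rho/4}+1\ge\rho^2\sqrt K/32=N^{\Omega(1)}$.

**Unsatisfiable formulas give case 1.** We show that $\Lambda_0=O(m)$. Fix $p\in\Delta_{\mathcal{Y}}$, and let $\chi$ be the total variation distance between the law of $j$ and the uniform distribution. The best set report has expected loss $(1-\chi)/2$.

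Assign each variable its more likely value under $p$, conditioned on $j$ being its block. Use arbitrary values for ties and for blocks of probability zero. Let $E_p$ be the set of batches that miss this assignment, so that $|E_p|<m$.

Consider a batch report $r$ with $i\notin E_p$. At least $\eta t/4$ blocks contain a picked literal that is false under the assignment. Each such block has conditional expected penalty at least $1/2$, so
$$\mathbb{E}_p\,\mathrm{pen}(r,Y)\ge\frac12\Big(\frac{\eta t}{4B}-\chi\Big)\ge4\rho-\frac\chi2 .$$
For these reports put $A_y(r)=\frac12+\frac14\mathrm{pen}(r,y)-\rho$. Its expectation is at least $\frac12-\frac\chi8\ge\underline{\ell}(p)$. For all other reports put $A_y(r)=\ell(r)_y$. Then eq. (2) holds with $\varepsilon=0$. Applying this construction in each context of an arbitrary insider gives
$$\mathrm{adv}\le\mathbb{E}\,\big|\langle\mu_{Z,Y}-\mu_Z,A_{Z,Y}\rangle\big| .$$

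Up to an additive constant, each $A_{z,y}$ is a sum of two parts. The first is a combination, with coefficients in $[-1,1]$, of the following $O(m)$ functions, none of which depends on $z$ or $y$:

- for each $j$, the function $J\mapsto\mathbf{1}\{j\in J\}-|J|/B$, extended by zero to batch reports;
- for each literal, the indicator that it is picked;
- the indicator of being a batch report.

Each takes values in $[-1,1]$, and so contributes at most $\mathrm{leak}$.

For the second part, group the batch reports into classes by $(i,\sigma')$. This part is constant on classes, takes values in $[0,1]$, and vanishes outside the at most $2m$ classes with $i\in E_{p_z}$. Let $\tau$ assign independent uniform signs to the classes, with the set reports forming one more class. By the Cauchy–Schwarz and Khintchine inequalities, the inner product of this part with any $\nu$ has absolute value at most $2\sqrt m\,\|\nu\|_\tau$. It therefore contributes at most $2\sqrt m\cdot\mathrm{leak}$.

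Hence $\Lambda_0=O(m)$. Part 3 of Theorem 9 gives $d_\varepsilon=O(m^2\log N/\varepsilon^2)=O(\varepsilon^{-2}\log^5N)$.

The loss can be written down in time $2^{O(\sqrt m)}$. An algorithm as in the theorem, with $\zeta<1$ without loss of generality, would thus solve the gap problem in time $2^{O(m^{1-\zeta/2})}$, a contradiction. ■
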